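# A SHORT PROOF OF THE CHARACTERIZATION OF GUILLOTINE KNAPSACK FUNCTIONS

Claude

*Autonomous unpublished manuscript*

> Let finitely many types of rectangles be given, with positive integer sides and nonnegative real values. Let $F(x,y)$ be the greatest value obtainable from an $x$ by $y$ sheet by guillotine cuts, when each type may be used any number of times. Gilmore and Gomory showed that $F$ is the least nonnegative function that is superadditive in each argument and is at least the given value on each type. We prove this in a few lines by adapting a classical bookkeeping argument. The same bookkeeping gives their recognition theorem and their functional equation. It also shows, without any exchange of pieces, that for each fixed $y$ the function $F(x,y)$ is eventually linear plus periodic in $x$. This contains their one-dimensional periodicity theorem.

A SHEET of material is to be cut into pieces that sell at known prices, and one asks what the sheet is worth. The answer, as a function of the size of the sheet, is called a knapsack function. Such functions supply the columns in the linear programming treatment of cutting stock problems.

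In one dimension the pieces have lengths $l_1,\dots,l_m$ and values $\Pi_1,\dots,\Pi_m$, and

$$F(x)=\max\Big\{\sum Z_i\Pi_i;\ \sum Z_il_i\le x,\ Z_i\ge 0 \text{ integer}\Big\}.$$

In two dimensions the pieces are rectangles $(l_i,w_i)$, which we call *items*. They are obtained by a succession of guillotine cuts, each dividing one rectangle in two, and whatever is left over is waste. The greatest total value obtainable from a rectangle $(x,y)$ is $F(x,y)$. When every $w_i=1$, the one-dimensional function is $F(x,1)$.

In reference 6 Gilmore and Gomory characterized $F$ as the least solution of three families of inequalities. This is their Theorem 1, on which their paper is built, and it is the main theorem here. Their proof is an induction on the number of cuts in an optimal pattern. It treats uncut patterns separately, finds a cut that divides the whole sheet, shows that both halves of the pattern are again optimal, and applies the induction hypothesis to each half. The proof below follows a single number through an arbitrary pattern. It has no base case, does not decompose the pattern, and needs no statement about the parts of an optimal pattern.

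The principle behind it is not new. Bounding a return by a function that no move can increase is the method of Dubins and Savage (reference 4) and Blackwell (reference 2). Dyckhoff (reference 5) treats a pattern as a succession of single cuts. The closest argument is weak superadditive duality for integer programs (reference 10), which for a nonnegative superadditive $G$ with $G(l_i)\ge\Pi_i$ reads

$$G(x)\ge G\Big(\sum Z_il_i\Big)\ge\sum Z_iG(l_i)\ge\sum Z_i\Pi_i .$$

This chain does not apply as it stands to guillotine patterns, whose dimensions do not add as vectors. The proof below is its counterpart for such patterns. I claim a simplification of the proof in reference 6, which is the only proof of the two-dimensional theorem that I know in print. In one dimension I do not improve on the chain just displayed, and an expert may well regard the adaptation as folklore.

Reference 6 also proves that one-dimensional knapsack functions are eventually linear plus periodic. The usual proofs exchange less dense pieces for the densest one (references 1, 6 and 9), or pass to Gomory's group problem (reference 7). We use instead the fact that a nonincreasing sequence with finitely many values is eventually constant. No pattern has to be rearranged, so the argument extends to two dimensions.

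Section 1 proves the characterization and draws two consequences from the proof. Section 2 treats periodicity in one dimension, and Section 3 treats sheets of fixed width. No result from the references is used in the proofs.

Throughout, the sides of items and the positions of cuts are integers, $l_i,w_i>0$, and the $\Pi_i$ are nonnegative real numbers. Items are not rotated and may be used any number of times. We write $[x]$ for the integer part of $x$.

## 1. THE CHARACTERIZATION AND ITS CONSEQUENCES

WE CONSIDER real functions $G$ that satisfy†

$$G(x,y)\ge 0, \tag{1}$$

$$\begin{aligned}G(x_1+x_2,y)&\ge G(x_1,y)+G(x_2,y),\\ G(x,y_1+y_2)&\ge G(x,y_1)+G(x,y_2),\end{aligned} \tag{2}$$

$$G(l_i,w_i)\ge \Pi_i\qquad(i=1,\dots,m). \tag{3}$$

† If zero sides are admitted, (1) and (2) force the value 0 on them, and $F$ has that value. We therefore take all sides to be positive in this section.

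A *plan* for $(x,y)$ begins with that rectangle in stock and no cash. At each move it takes one rectangle from stock and does one of three things:

- *discards* it;
- *cuts* it in two and returns both parts to stock;
- *sells* it for $\Pi_i$, if it is the item $(l_i,w_i)$.

The plan ends when the stock is empty, and the cash then in hand is its *revenue*. By definition, $F(x,y)$ is the greatest revenue of a plan for $(x,y)$.

THEOREM 1. *The knapsack function $F$ satisfies* (1) *to* (3), *and*

$$F\le G\ \text{ for every } G \text{ satisfying (1) to (3)}. \tag{4}$$

*It is the only function with these properties.*

Given $G$, let the *wealth* at any moment of a plan be the cash in hand plus the sum of $G$ over the stock. Inequalities (1), (2) and (3) say, respectively, that discarding, cutting and selling do not increase wealth. Wealth begins at $G(x,y)$ and ends at the revenue, so (4) holds. Next, with $F$ in place of $G$, the right side of each inequality is the revenue of a plan for the rectangle on the left: discard it, or cut it and do the best with each part, or sell it. So $F$ satisfies (1) to (3). Finally, two least solutions must coincide. This proves Theorem 1.

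Call the fall in wealth at a move its *loss*. The proof shows that for every plan for $(x,y)$,

$$G(x,y)-\text{revenue}=\text{sum of the losses}. \tag{5}$$

In particular, if $G$ satisfies (1) to (3) and some plan for $(x,y)$ loses nothing, then $G(x,y)=F(x,y)$. The next two theorems, which are Theorems 2 and 3 of reference 6, follow by exhibiting such a plan.

Let $G$ satisfy (1) and (2). A rectangle is a *source point* of $G$ if every cut of it has positive loss. Thus $(1,1)$, which cannot be cut, is always a source point.

THEOREM 2. *Every knapsack function satisfies* (1) *and* (2). *Conversely, let $G$ satisfy* (1) *and* (2), *and take as items its source points in the range $x\le L$, $y\le W$, with the values that $G$ gives them. Then $G$ equals the knapsack function of these items throughout that range.*

The first assertion is part of Theorem 1. For the second, (3) holds by the choice of values. Start from any $(x,y)$ in the range and make cuts without loss for as long as possible. There can be at most $xy-1$ of them. Every rectangle then in stock is a source point in the range, and is sold without loss. This proves Theorem 2.

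If an infinite list of items is allowed, taking all the source points represents $G$ everywhere. The proofs are unchanged, since only finitely many source points fit in any one sheet.

Now put $F_0(x,y)=\max\{0,\Pi_i;\ l_i\le x,\ w_i\le y\}$.

THEOREM 3. *The knapsack function is the unique solution of*

$$G(x,y)=\max\{F_0(x,y),\ G(x_1,y)+G(x_2,y),\ G(x,y_1)+G(x,y_2)\}, \tag{6}$$

*where the maximum is over $0<x_1\le x_2$ with $x_1+x_2\le x$, and $0<y_1\le y_2$ with $y_1+y_2\le y$.*

The right side uses $G$ only on rectangles of smaller area, so (6) has exactly one solution $G$. The term $F_0$ gives (1) and (3), and the other terms give (2).

Each term also describes a way of treating the rectangle. For $F_0$, trim it to a best item and sell that item, or discard it if no item fits. For any other term, cut out the two rectangles named. In either case discard what is left over. Treating a rectangle according to a maximizing term leaves wealth unchanged and returns only smaller rectangles to stock. Repeating this therefore gives a plan without loss, and $G=F$. This proves Theorem 3.

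## 2. PERIODICITY OF ONE-DIMENSIONAL KNAPSACK FUNCTIONS

IN THIS section $x$ is a nonnegative integer, and the lengths are numbered so that $\Pi_1/l_1\le\dots\le\Pi_m/l_m=\rho$. The following is Theorem 6 of reference 6.

THEOREM 4. *There is an $x_0\ge l_m$ such that $F(x)=F(x-l_m)+\Pi_m$ for all $x>x_0$. Equivalently, $F(x)-[x/l_m]\Pi_m$ is eventually periodic with period $l_m$.*

Put $D(x)=\rho x-F(x)$.‡ If $Z_1,\dots,Z_m$ is optimal for $x$ and leaves waste $s$, then

$$D(x)=s\rho+\sum Z_i(\rho l_i-\Pi_i). \tag{7}$$

So $D(x)$ is a nonnegative integer combination of $m+1$ fixed nonnegative numbers, and only finitely many values of such combinations lie below any given bound. Since $F(x+l_m)\ge F(x)+\Pi_m$, we have $D(x+l_m)\le D(x)$. On each of the $l_m$ residue classes, $D$ is therefore nonincreasing with finitely many values, and so is eventually constant. This proves Theorem 4.

‡ The function $-D$ appears as $\bar f$ in reference 6, and (7) is the expression in reduced costs used in reference 7. Here it is the identity (5) for $G(x)=\rho x$.

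Reference 6 deduces periodicity from its Theorem 5. We can now obtain that theorem from periodicity. Let $F_{(r,s)}$ be the knapsack function of the lengths $l_r,\dots,l_s$ alone.

THEOREM 5. *Let $x_0$ be as in Theorem 4, and let $1\le r<m$. Every $x$ is a sum $x_1+x_2$ of nonnegative integers with $x_2\le x_0$ and*

$$F(x)=F_{(1,r)}(x_2)+F_{(r+1,m)}(x_1). \tag{8}$$

Applying Theorem 4 repeatedly gives $x=x'+nl_m$ with $0\le x'\le x_0$ and $F(x)=F(x')+n\Pi_m$. An optimal solution for $x'$, together with $n$ copies of $l_m$, is thus optimal for $x$. Let $x_2$ be the total length of its pieces of types $1,\dots,r$, so that $x_2\le x_0$, and put $x_1=x-x_2$. This solution shows that the right side of (8) is at least $F(x)$. That side is also at most $F(x_2)+F(x_1)\le F(x)$. This proves Theorem 5.

Like the statements in reference 6, these theorems assert only that $x_0$ exists. The exchange proofs also give an explicit bound for $x_0$, which the proof above does not.

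## 3. TWO-DIMENSIONAL KNAPSACK FUNCTIONS OF FIXED WIDTH

THE PROOF of Theorem 4 needed only an upper bound for $F$, linear in $x$, that is attained at some length and whose losses are generated by finitely many numbers. Such a bound is also available in two dimensions.

Let $R$ be the one-dimensional knapsack function with lengths $w_i$ and values $\Pi_i/l_i$. Let $p$ be the least common multiple of $l_1,\dots,l_m$.

THEOREM 6. *For each fixed positive integer $y$ there is an $x_0$, which may depend on $y$, such that*

$$F(x+p,y)=F(x,y)+pR(y)\qquad\text{for all } x>x_0. \tag{9}$$

Take $G(u,v)=uR(v)$. Since $R$ is nonnegative and superadditive, and $R(w_i)\ge\Pi_i/l_i$, this function satisfies (1) to (3). By (5), the number $D(x)=xR(y)-F(x,y)$ is the sum of the losses in an optimal plan for $(x,y)$. The possible losses are these:

- discarding $(u,v)$ loses $uR(v)$;
- cutting $(u_1+u_2,v)$ into $(u_1,v)$ and $(u_2,v)$ loses nothing;
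- cutting $(u,v_1+v_2)$ into $(u,v_1)$ and $(u,v_2)$ loses $u\{R(v_1+v_2)-R(v_1)-R(v_2)\}$;
- selling item $i$ loses $l_iR(w_i)-\Pi_i$.

All the widths that occur are at most $y$. Hence $D(x)$ is a nonnegative integer combination of finitely many nonnegative numbers that do not depend on $x$.

Next cut $(p,y)$ into strips of length $p$, with widths chosen according to an optimal solution for $R(y)$. A strip of width $w_i$ yields $p/l_i$ copies of item $i$, so $F(p,y)\ge pR(y)$. By (2), $D(x+p)\le D(x)$. As before, $D$ is nonincreasing with finitely many values on each residue class modulo $p$, and so is eventually constant there. This proves Theorem 6.

The choice of $p$ was used only to obtain $F(p,y)\ge pR(y)$, so any positive integer with that property will serve. When $y$ and all the $w_i$ equal 1, we may take $p=l_m$ and recover Theorem 4.

I have not seen Theorem 6 stated, although it has close relatives. Reference 3 shows that eventually periodic behavior is preserved by subadditive closure and related operations. Reference 12 uses the same stacking of strips to decide when all large rectangles can be tiled exactly.

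## 4. CONCLUSIONS

THE THREE inequalities that characterize a guillotine knapsack function correspond to the three moves of a cutting plan. Read in this way, the characterization says that no move creates wealth. The recognition theorem and the functional equation come from plans that lose nothing, and periodicity from a total loss that cannot decrease forever.

We have not treated the algorithms of reference 6, or its Theorems 4 and 7, which support them. Its Theorem 7, a pruned form of (6), is in fact false as printed. Take items $(1,2)$ and $(2,3)$ of values 1 and 3, so that $F(3,3)=4$. In the notation of equation (34) of that paper, the choice $x_1=1$ is excluded because $w(1,3)=0$. The choice $x_1=2$ is excluded because $l(1,3)<2$. Every remaining term is at most 3. Herz (reference 8) pointed out an error in the associated algorithm, and Russo, Sforza and Sterle (reference 11) corrected the algorithm. None of this affects the theorems proved above.
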